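# Comonotonicity and the Scale of the Outcome in Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deaner and Kwon (2025) extrapolate effects in regression discontinuity designs by assuming that treated and untreated conditional means rank covariate values alike. Means depend on how the outcome is scaled. We characterize when the assumption holds on every increasing scale. On a path-connected support, and apart from one collinear case, it does so if and only if the covariate values fall into tiers ranked by stochastic dominance, within each of which treatment acts on the outcome distribution by mixing. We require no smoothness beyond continuity, and the result extends to arbitrarily short segments of scales. A curved relation between the two means therefore forces a single-index model for the whole distribution. Crossing distributions instead force a linear relation, and identify effects for individuals who have no match on the frontier.

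A sharp regression discontinuity design (RDD) identifies treatment effects on the frontier between the treated and untreated regions of the covariate space. Deaner and Kwon (2025, hereafter DK) show how to move off the frontier. They assume *comonotonicity*: $E[Y(0)|X=x]$ and $E[Y(1)|X=x]$ put covariate values in the same order. One conditional mean is then an increasing function $q$ of the other. A point whose conditional mean matches that of a frontier point inherits its conditional average treatment effect (CATE).

Comonotonicity looks ordinal because it refers only to rankings. But the objects ranked are means, and a ranking of means can change when the outcome is rescaled. The outcomes in DK's application are test scores, whose units are a convention. We therefore ask when comonotonicity holds whichever scale is used, and what it then identifies.

Two mechanisms clearly suffice. In the first, both outcome distributions increase in a common index, in the sense of stochastic dominance. In the second, treatment replaces a fixed fraction of outcomes with draws from a fixed distribution. Our main theorem shows that, on a path-connected support and outside one collinear case, every example is built by stacking versions of these two. The restriction on the support matters. With a binary covariate a further mechanism appears, in which the outcome distributions lie on a conic.

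The theorem has two consequences. Wherever $q$ is curved, the entire outcome distribution must be constant along contours of the mean. This can be checked in the whole sample, whereas DK's testable implication concerns only the frontier. Wherever conditional distribution functions cross, $q$ must be linear, with one slope on all scales. Effects can then be extrapolated beyond the range of the frontier, even when the frontier is itself a contour. Our results concern population quantities, and we do not develop estimators or formal tests.

### Related Literature

Our question is modelled on Roth and Sant'Anna (2023), who follow Athey and Imbens (2006) in studying invariance to transformations of the outcome. They show that parallel trends holds on all scales exactly when distribution functions have parallel trends, and they give a mixture representation, which Proposition 1 adapts. Parallel trends is a linear restriction on four distributions. Comonotonicity restricts a continuum of distributions through an unknown function $q$ that may change with the scale, so it requires a different argument. Bond and Lang (2013) document the sensitivity of test score comparisons to scaling.

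Other approaches to extrapolation in RDD include Angrist and Rokkanen (2015), Dong and Lewbel (2015), Cattaneo et al. (2021), and Hsu et al. (2026). We know of no characterization of scale-free comonotonicity.

When the distributions fill a connected open subset of a plane, our linearity conclusion is a version of Pexider's equation (Radó and Baker, 1987). We allow an arbitrary continuous family, including a curve. Maps that preserve the directions of specified chords are called parallel redrawings in rigidity theory (Whiteley, 1996), and Bolker and Roth (1980) showed that conics are exceptional for complete bipartite frameworks. Our proof uses the classical geometry of doubly ruled surfaces (Hilbert and Cohn-Vossen, 1952), together with a topological argument that excludes this exception.

## 1 A Simple Demonstration

Let $X=(X_1,X_2)\in[0,1]^2$ be initial test scores. A student attends summer school if $X_1+X_2\le 1/2$. The outcome is a later grade: fail, pass, or distinction. Under treatment status $d$, let $u_d(x)$ be the probability of at least a pass and $v_d(x)$ the probability of a distinction.

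Up to location and units, a scale gives the three grades the values $0$, $1-\theta$ and $1$, for some $\theta\in(0,1)$. The conditional mean is then $(1-\theta)u_d+\theta v_d$. Suppose that
$$u_0=0.6+0.2x_1,\qquad v_0=0.1+0.2x_2 .$$

First let treatment add $0.04(x_1+x_2)^2$ to both probabilities. With equally spaced grades ($\theta=1/2$), both means increase in $x_1+x_2$, so comonotonicity holds. With $\theta=1/3$, the untreated point $(0.1,0.7)$ is matched to the frontier point $(0.4,0.1)$. Its true CATE is $0.0256$, but matching returns $0.01$.

Now let $u_1=0.5u_0+0.5$ and $v_1=0.5v_0+0.25$. Half the students are unaffected, and the others obtain a pass or a distinction with equal probability. Comonotonicity holds for every $\theta$. Theorem 1 implies that, in this example, it holds for every $\theta$ only if
$$u_1=\lambda u_0+c,\qquad v_1=\lambda v_0+c'$$
for some constants $\lambda>0$, $c$ and $c'$.

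Two frontier points determine these constants, and so effects are identified on the whole square. Matching cannot deliver this. For $\theta=1/2$ the frontier is a contour, so no point off it has a match. Students with both scores above $1/2$ have no match for any $\theta$.

## 2 Formal Characterization Results

The support $\mathcal X$ of $X$ is partitioned into an untreated region $\mathcal X_0$ and a treated region $\mathcal X_1$. The frontier is $\mathcal F=cl(int\,\mathcal X_0)\cap cl(int\,\mathcal X_1)$. Let $P_d(x)$ be the distribution of $Y(d)$ given $X=x$. The outcome may be a vector. A *scale* is a real function $h$ of the outcome that is integrable under each $P_d(x)$. Write
$$g_d^h(x)=E[h(Y(d))\mid X=x].$$

**Assumption 1.1 (Scales).** $\mathcal H$ is a nonempty convex set of scales. If two distributions have equal means on some but not all scales in $\mathcal H$, then each has the strictly larger mean on some scale in $\mathcal H$.

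**Assumption 1.2 (Continuity).** $g_0^h$ and $g_1^h$ are continuous for each $h\in\mathcal H$.

We refer to these jointly as Assumption 1. The leading example is $\mathcal H_\uparrow$, the continuous, strictly increasing functions of at most linear growth. To verify Assumption 1.1, write the difference in means as $\int(F'-F)\,dh$, where $F$ and $F'$ are the distribution functions. If this is zero and $F\ne F'$, then $F'-F$ is positive on one interval and negative on another. Steepening $h$ on either interval produces either sign.

Assumption 1.1 also holds for any open segment $\{(1-\theta)h_0+\theta h_1:0<\theta<1\}$. This covers small perturbations of one scale, and composites of two outcomes.

**Assumption 2 (Comonotonicity on Every Scale).** For all $h\in\mathcal H$ and $x,x'\in\mathcal X$,
$$g_0^h(x)\ge g_0^h(x')\iff g_1^h(x)\ge g_1^h(x').$$

### 2.1 Tiers and Mixtures

The *profile* $G_d(x)$ is the function $h\mapsto g_d^h(x)$. It belongs to the vector space $V$ of affine functions on $\mathcal H$. For $\mathcal H_\uparrow$, knowing the profile is the same as knowing $P_d(x)$. An element of $V$ is *two-signed* if it takes both positive and negative values. A *crossing line* is a line in $V$ whose direction is two-signed.

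Two covariate values *cross* if $G_0(x)-G_0(x')$ is two-signed. For $\mathcal H_\uparrow$ this means that their untreated distribution functions cross. They are *tied* if $g_0^h(x)=g_0^h(x')$ for some $h\in\mathcal H$. By Assumption 1.1, two values are tied exactly when they cross or have the same untreated profile.

Two values belong to the same *tier* if a finite chain of ties joins them. A tier is *thin* if $G_0$ is constant on it, and *thick* otherwise. Tiers are totally ordered: each member of a higher tier has a larger untreated mean than each member of a lower tier, on every scale (Lemma A1).

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal X$ is path-connected. Then Assumption 2 holds if and only if at least one of the following does.*

*a. Whenever $x$ is in a higher tier than $x'$, we have $g_1^h(x)>g_1^h(x')$ for all $h\in\mathcal H$. In addition, for each tier $C$ there are $\lambda_C>0$ and $\nu_C\in V$ such that*
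$$G_1(x)=\lambda_C\,G_0(x)+\nu_C\quad\text{for all }x\in C. \tag{2.1}$$

*b. There are $\nu_0,\nu_1\in V$, a two-signed $v\in V$, and comonotonic real functions $t_0,t_1$ such that $G_d(x)=\nu_d+t_d(x)v$ for all $x$ and $d$.*

Case b is the collinear case. It arises, for example, when the covariates only shift the proportions of two types whose distribution functions cross. It can be ruled out using data from either region alone.

The substance of the theorem is that one slope serves a whole tier. Assumption 2 quickly gives (2.1) for each crossing pair, with a slope that may depend on the pair. Three mutually crossing points with non-collinear profiles must share a slope. However, a thick tier need not contain such a triple.

**Proposition 1.** *Let $\mathcal H=\mathcal H_\uparrow$ and let $C$ be a thick tier. Then (2.1) holds if and only if there are $\pi_0,\pi_1\in(0,1]$ and distributions $Q_x$, $M_0$, $M_1$ with*
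$$P_d(x)=\pi_dQ_x+(1-\pi_d)M_d\quad\text{for }x\in C,\ d=0,1 .$$
*In that case $\lambda_C=\pi_1/\pi_0$.*

Within a thick tier, then, one component of the outcome distribution depends only on covariates and the other only on treatment. The form found by Roth and Sant'Anna (2023) corresponds to $\pi_0=\pi_1$.

Under Assumption 2, define $q^h$ on the range of $g_0^h$ by $g_1^h=q^h(g_0^h)$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\mathcal X$ is path-connected, and case b does not apply. Let $h\in\mathcal H$. If $q^h$ is not affine on any neighborhood of a point $m$ in its domain, then the contour $\{g_0^h=m\}$ is a thin tier.*

Suppose, for example, that $q^h$ is strictly convex on one scale. Outside case b, comonotonicity then holds on all increasing scales if and only if both $P_0(x)$ and $P_1(x)$ depend only on the index $g_0^h(x)$ and increase stochastically in it. In particular, the conditional variance cannot change along a contour. DK's Proposition B1 derives comonotonicity from a skill model with a single index. Corollary 1 gives a sense in which such an index is necessary.

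### 2.2 Discrete Covariates

Theorem 1 fails without path-connectedness. Take the three grades of Section 1 and covariates $(r,\sigma)\in[0,1]\times\{-1,1\}$. Set
$$u_d=\frac23+\frac{a_d+b_d}{20},\qquad v_d=\frac13+\frac{a_d-b_d}{20},$$
where $(a_0,b_0)=(r,\sigma)$ and $(a_1,b_1)=(r+r^2/4,\ \sigma+\sigma r/2)$.

Put $\eta=1-2\theta\in(-1,1)$. The mean on scale $\theta$ is an increasing affine function of $m_d=a_d+\eta b_d$. Since $\sigma^2=1$,
$$m_1=m_0+(m_0^2-\eta^2)/4 .$$
This is strictly increasing in $m_0$ because $m_0>-1$, so Assumption 2 holds. Any $(r,1)$ and $(r',-1)$ are tied at $\eta=(r'-r)/2$, so there is one tier. Yet $q^h$ is strictly convex, and the profiles are not collinear.

The untreated profiles in this example lie on two parallel lines, which form a degenerate conic. The next result shows that this is no accident.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and no path component of $\mathcal X$ has its untreated profiles contained in a crossing line. Let $C$ be a tier on which (2.1) fails. Then $G_0(C)$ lies on a conic in a two-dimensional affine plane. Moreover, $C$ splits into two sets, neither of which contains a crossing pair.*

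## 3 Extrapolation Beyond the Range of the Frontier

As in DK, the data determine $P_d(x)$ for $x\in\mathcal X_d$. By continuity they determine both profiles on $\mathcal F$. A *structure* is a pair $(P_0,P_1)$ that agrees with the data and satisfies Assumptions 1 and 2. An object is identified if it is the same in all structures.

**Assumption 3 (Design).** $\mathcal X$ is path-connected. $\mathcal F$ is connected and $G_0$ is not constant on it. For at least one $d$, the set $G_d(\mathcal X_d\cup\mathcal F)$ is not contained in a crossing line.

This assumption concerns only observables. Let $\mathcal T$ be the union of the tiers that meet $\mathcal F$, and let $\mathcal I$ be the union of the tiers that meet $cl(\mathcal T)$.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*a. The set $\mathcal I$ is identified, and so are $G_0$ and $G_1$ on $\mathcal I$. Each thick tier $C$ that meets $\mathcal F$ contains two frontier points with different profiles, and these determine $\lambda_C$ and $\nu_C$.*

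*b. The rest of $\mathcal X$ consists of a set $\mathcal X^+$ above all tiers in $\mathcal I$ and a set $\mathcal X^-$ below them. If either set is contained in one treatment region, then the CATE is not identified at any of its points, on any scale in $\mathcal H$.*

For an untreated $x$ and a frontier point $z$ in the same thick tier, part a gives
$$g_1^h(x)=g_1^h(z)+\lambda_C\{g_0^h(x)-g_0^h(z)\}.$$
No match between $x$ and the frontier is needed. When $\mathcal H$ has one element, tiers are contours and we recover the matching result in DK's Theorem 2. For $\mathcal H_\uparrow$, the whole counterfactual distribution is identified on $\mathcal I$.

The condition in part b holds for both sets when means increase in the scores, each treated point lies coordinatewise below some frontier point, and each untreated point lies above one. Then $\mathcal I$ is exactly the set on which effects are identified. We make no sharpness claim for a set $\mathcal X^\pm$ that meets both regions.

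**Corollary 2.** *Suppose Assumptions 1–3 hold and every covariate value crosses some other value. Then $\mathcal X$ is a single tier, and the CATE is identified everywhere on every scale.*

A single running variable can also suffice. The frontier is then a point $z$, so $G_0$ is constant on it. Our proof uses variation along the frontier only to find $\lambda_C$. Suppose we instead require $g_0^h$ and $g_1^h$ to be differentiable at $z$ for one $h$, with $(g_0^h)'(z)\ne0$. If the tier of $z$ is thick, it is open, and so $\lambda_C=(g_1^h)'(z)/(g_0^h)'(z)$. One-sided derivatives identify this ratio, as in Dong and Lewbel (2015). Identification on $\mathcal I$ then follows as before.

## 4 Sensitivity of the Matching Estimand

DK's method uses only comparisons with frontier points, so it could be correct on every scale even if Assumption 2 failed. Say that *matching is correct on every scale* if, for all $x\in\mathcal X_0\cup\mathcal F$, $z\in\mathcal F$ and $h\in\mathcal H$,
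$$g_0^h(x)=g_0^h(z)\implies g_1^h(x)=g_1^h(z).$$
The central dichotomy survives under this weaker condition.

**Proposition 2.** *Suppose Assumption 1 holds and matching is correct on every scale. Let $h\in\mathcal H$, and let $K\subset\mathcal X_0\cup\mathcal F$ be a connected set on which $g_0^h$ is constant. Suppose $K$ contains a frontier point $z$. Then either $G_0$ is constant on $K$, or $g_1^h$ is an affine function of $g_0^h$ on a neighborhood of $z$ in $\mathcal F$.*

Under smoothness we can measure the discrepancy. Consider the scales $h+\theta k$ for small $|\theta|$. Suppose the frontier is parametrized by $m=g_0^h$, and that along it $g_1^h=q(m)$, $g_0^k=a(m)$ and $g_1^k=b(m)$ are twice continuously differentiable. Take an untreated $x$ with $g_0^h(x)=m_0$ interior to the frontier's range, and write $g_0^k(x)=a(m_0)+\delta$.

The match $m(\theta)$ solves $m+\theta a(m)=m_0+\theta\{a(m_0)+\delta\}$. Implicit differentiation gives $m'(0)=\delta$ and $m''(0)=-2a'\delta$. The imputed treated mean $I(\theta)=q(m(\theta))+\theta b(m(\theta))$ therefore satisfies
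$$I''(0)=q''\delta^2+2(b'-q'a')\delta ,$$
with derivatives evaluated at $m_0$. The true mean is affine in $\theta$, so this identified quantity is the second derivative of the bias. If $q''\neq0$, it vanishes for at most two values of $\delta$. The second root is what the example in Section 2.2 exploits.

## 5 Application: Math, Reading, and Composite Scores

DK study the effects of summer school on math and on reading separately. A school district may care about a composite, so let $\mathcal H$ consist of the weighted averages of the two scores with positive weights.

DK's estimated contours for the two outcomes have different slopes. Taken at face value, the pair of untreated means then covers a connected open set in the plane, which lies within a single tier. Theorem 1 would require the math and reading curves $q$ to be linear there, with the same slope. DK instead estimate a slope below one for math and above one for reading.

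These slopes conflict with even one composite. Take two students with the same untreated composite mean, the first stronger in math and weaker in reading. Treatment shrinks her advantage and widens her deficit, which breaks the tie. At DK's point estimates, comonotonicity therefore cannot hold for math, reading and a composite together. This does not contradict their assumption for each subject separately. It does mean that effects on a composite should be built from the subject-level effects rather than by matching on the composite. We have not reanalysed the data, and this comparison ignores sampling error.

## A Proofs

### A.1 Preliminaries

**Lemma A1.** *Under Assumption 1:*

*a. Of any two distinct tiers, one lies strictly above the other on every scale.*

*b. Each member of a thick tier crosses some point, and thick tiers are open in $\mathcal X$.*

*c. If $\mathcal X$ is path-connected and $C$ is thick, then $g_0^h(C)$ is an interval that is open relative to $g_0^h(\mathcal X)$.*

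*Proof.* a. For $x$ and $x'$ in different tiers, $G_0(x)-G_0(x')$ has no zero on the convex set $\mathcal H$, so it has constant sign. Replacing $x$ or $x'$ with a point tied to it preserves the sign, as we see by evaluating at the scale of the tie.

b. If $x$ crosses no point, then the points with profile $G_0(x)$ form a whole tier, which is thin. If $x$ crosses $x'$, then by continuity so does every point near $x$.

c. The range of $g_0^h$ is an interval, so $g_0^h(C)$ is one by part a. Suppose $m\in g_0^h(C)$, and follow a path from level $m$ to a higher level. The last point at level $m$ is in $C$. Points just after it have higher values, and they are in $C$ by part b. Lower levels are handled in the same way. ∎

**Lemma A2.** *If $a\in V$ is two-signed and $b\in V$ vanishes wherever $a$ does, then $b=\lambda a$ for some real $\lambda$.*

*Proof.* If $a(h)>0>a(h')$, then $b$ vanishes at the convex combination of $h$ and $h'$ at which $a$ does. Hence $b(h)/a(h)=b(h')/a(h')$. The ratio is thus constant where $a\ne0$. ∎

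### A.2 Proofs of Theorems 1 and 2

Throughout this subsection Assumptions 1 and 2 hold, except in the sufficiency part of Theorem 1. Give $V$ the topology of pointwise convergence, and let
$$S=\{(G_0(x),G_1(x)):x\in\mathcal X\}\subset V\times V.$$
This is a Hausdorff space and a continuous image of $\mathcal X$. Write its points as $p=(p_0,p_1)$. By Assumption 2, $p_0$ determines $p$, so (2.1) is trivial on thin tiers. Crossing, ties and tiers carry over to $S$, where distinct tied points cross. We use the following terms.

- A point $p$ lies *over* a set $\ell\subset V$ if $p_0\in\ell$.
- Points $p,p'$ are *aligned* if $p_0-p_0'$ and $p_1-p_1'$ are linearly dependent.
- A *sheet* is a set $\{p\in S:p_1=\lambda p_0+\nu\}$ with $\lambda\in\mathbb R$ and $\nu\in V$.
- A point is *flat* if it belongs to a connected subset of a sheet, and that subset does not lie over a crossing line.

Crossing is an open relation and alignment is a closed one. Lines and sheets are closed. By Lemma A2, crossing points are aligned, with a positive slope. Two distinct aligned points lie in exactly one sheet.

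We now suppose that a thick tier exists and that

$$\text{no path component of }S\text{ lies over a crossing line.}\tag{A.1}$$

Since two-signed elements exist, (A.1) implies that no path component is a single point. Distinct points of a path-connected Hausdorff space are joined by an *arc*, meaning an injective path (Willard, 1970, Corollary 31.6). So every neighborhood of a point of $S$ contains an arc starting at that point.

**Lemma A3.** *Let $Z$ be a sheet.*

*a. If $p$ is aligned with $z,z'\in Z$, and $p_0,z_0,z_0'$ are not collinear, then $p\in Z$.*

*b. Suppose $K\subset Z$ is connected and does not lie over a crossing line. Then every point that crosses a point of $K$ is in $Z$.*

*c. If an arc lies in a sheet or over a crossing line, then all its points are flat.*

*d. A thick tier that contains a flat point satisfies (2.1).*

*Proof.* a. Let $Z$ have coefficients $(\lambda,\nu)$. The residual $p_1-\lambda p_0-\nu$ equals $(p_1-z_1)-\lambda(p_0-z_0)$, which is a multiple of $p_0-z_0$. It is likewise a multiple of $p_0-z_0'$, so it is zero.

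b. Suppose $p\notin Z$ crosses $z\in K$. Let $\ell$ be the crossing line through $p_0$ and $z_0$, and let $K_\ell$ be the points of $K$ over $\ell$. This set is nonempty and closed in $K$. Each of its points differs from $p$, and so crosses $p$. Hence all nearby points of $K$ cross $p$. By part a they lie over $\ell$, since otherwise $p\in Z$. Thus $K_\ell$ is also open in $K$, so $K_\ell=K$, a contradiction.

c. An arc in a sheet that does not lie over a crossing line consists of flat points by definition. So let the arc $\alpha$ lie over a crossing line $\ell$. By (A.1) there is a path $\gamma$ from a point of $\alpha$ to a point not over $\ell$. Let $t^*$ be the infimum of the times at which $\gamma$ is not over $\ell$. Then $r=\gamma(t^*)$ is over $\ell$, and there are times $t_n\downarrow t^*$ with $r^n=\gamma(t_n)$ not over $\ell$.

Choose distinct $z,z'\in\alpha\setminus\{r\}$. They cross, so some sheet $Z$ contains both. They also cross $r$, and hence every point in some neighborhood $U$ of $r$. By part a, the points of $U$ not over $\ell$ are in $Z$. In particular $r^n\in Z$ for large $n$, and so $r\in Z$.

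Any other point over $\ell$ crosses $r$, and hence crosses $r^n$ for large $n$. Applying part a with $r$ and $r^n$ puts it in $Z$. So $Z$ contains $U$ and every point over $\ell$. For large $n$, the set $\alpha\cup\gamma([0,t_n])$ is then a connected subset of $Z$ that lies over no line.

d. Let $p$ be flat with sheet $Z$, and let $p'$ cross $p$. All points near $p'$ cross $p$, so they are in $Z$ by part b. They include an arc starting at $p'$, so $p'$ is flat by part c, with some sheet $Z'$. By part b again, $p\in Z'$. Both sheets contain $p$ and $p'$, so $Z'=Z$. Induction along chains puts the tier in $Z$. The slope is positive because the tier contains a crossing pair. ∎

The next lemma is the classical fact that three skew lines determine a doubly ruled quadric. We prove it in the form we need.

**Lemma A4.** *Let $u^1,u^2,u^3,w^1,w^2,w^3\in S$. Suppose each $u^i$ is aligned with each $w^j$, no two of the $u^i$ are aligned, and no two of the $w^j$ are aligned. Let $R$ be the set of points aligned with all the $w^j$, and $R'$ the set aligned with all the $u^i$. Then:*

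*a. $R$ and $R'$ are closed and disjoint.*

*b. A point aligned with three distinct points of one of these sets belongs to the other.*

*c. $R\cup R'$ lies over a conic in a two-dimensional affine plane.*

*Proof.* Let $L_p\subset\mathbb R^2\times V$ be the plane spanned by $(1,0,p_0)$ and $(0,1,p_1)$. Distinct points give distinct planes, and $L_p\cap L_{p'}\ne\{0\}$ exactly when $p$ and $p'$ are aligned. Thus $N=L_{u^1}+L_{u^2}$ has dimension four.

If $p$ is aligned with two non-aligned points whose planes lie in $N$, then $L_p$ contains two independent vectors of $N$, so $L_p\subset N$. This applies first to the $w^j$ and then to every $p\in R\cup R'$.

For $L_p\subset N$, put $\xi_p=(1,0,p_0)\wedge(0,1,p_1)\in\Lambda^2N$. The wedge product into $\Lambda^4N\cong\mathbb R$ is a nondegenerate symmetric bilinear form on this six-dimensional space. Under it, $\xi_p\perp\xi_{p'}$ exactly when $p$ and $p'$ are aligned.

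Three pairwise non-aligned points have a Gram matrix with zero diagonal and nonzero entries elsewhere. Its determinant is twice the product of the three entries above the diagonal, which is nonzero. Hence $E=\mathrm{span}\{\xi_{u^i}\}$ and $E'=\mathrm{span}\{\xi_{w^j}\}$ are three-dimensional and nondegenerate. They are orthogonal, so $E'=E^\perp$ and $E\cap E'=\{0\}$. For $L_p\subset N$ we conclude that
$$p\in R\iff\xi_p\in E,\qquad p\in R'\iff\xi_p\in E'.$$
Part a follows, since alignment is a closed relation.

Two distinct points of $R$ are not aligned. Otherwise their vectors would span a plane in $E$ orthogonal to itself, whereas the orthogonal complement of a plane in $E$ is a line. So the vectors of any three distinct points of $R$ span $E$. A point $p$ aligned with all three has $L_p\subset N$ and $\xi_p\in E^\perp$, so $p\in R'$. By symmetry this proves part b.

For part c, quadratic forms on $N$ form a space of dimension ten, and vanishing on a plane imposes three linear conditions. So some nonzero form $\kappa$ vanishes on all three $L_{u^i}$. For $p\in R'$, the plane $L_p$ meets these in three distinct lines, so $\kappa$ vanishes on $L_p$. In particular it vanishes on each $L_{w^j}$, and the same argument then covers $p\in R$.

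The set $\Pi=\{v:(1,0,v)\in N\}$ is an affine plane. The polynomial $v\mapsto\kappa(1,0,v)$ on $\Pi$ has degree at most two and vanishes at $p_0$ for all $p\in R\cup R'$. If it vanished identically, $\kappa$ would be the product of the second coordinate and a linear form. That linear form would vanish on $L_{u^1}+L_{u^2}=N$, contradicting $\kappa\ne0$. ∎

**Proof of Theorem 2.** The tier $C$ must be thick, and the hypothesis on $\mathcal X$ implies (A.1). We view $C$ as a subset of $S$. By Lemma A3d it has no flat point. Take crossing points $a,b\in C$. Choose arcs $\alpha$ from $a$ and $\beta$ from $b$ so short that each point of $\alpha$ crosses each point of $\beta$. Both arcs lie in $C$.

We claim that no two distinct points $u,u'\in\alpha$ are aligned. Suppose they are. Let $Z$ be their sheet and $\ell$ the line through $u_0$ and $u_0'$. If $\beta$ lies over $\ell$, then $\ell$ is a crossing line, because it contains $u_0$ and $b_0$. If not, some subarc of $\beta$ has no point over $\ell$, and it lies in $Z$ by Lemma A3a. Either way Lemma A3c produces a flat point in $C$. This proves the claim, and the same argument applies to $\beta$.

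Apply Lemma A4 to three points of $\alpha$ and three points of $\beta$. Let $O$ and $O'$ be the interiors of $R$ and $R'$ in $S$. Points near $a$ cross all the $w^j$, so $a\in O$. Likewise $b\in O'$.

Now suppose $p\in O$ and $p'$ crosses $p$. A short arc from $p$ supplies three distinct points of $R$ that cross $p'$. Every point near $p'$ crosses these three, so $p'\in O'$ by Lemma A4b. The same holds with $O$ and $O'$ exchanged. By induction along chains,
$$C\subset O\cup O',\ \text{ and each crossing pair in }C\text{ has one member in each set.}\tag{A.2}$$
Together with Lemma A4c, this proves the theorem. ∎

**Proof of Theorem 1.** Each of a and b makes $g_0^h(x)-g_0^h(x')$ and $g_1^h(x)-g_1^h(x')$ have the same sign, so each implies Assumption 2. For the converse, suppose Assumption 2 holds.

First let $G_0(\mathcal X)$ lie in a crossing line with direction $v$. Fix $x^\circ$ and put $\nu_d=G_d(x^\circ)$. Each $x$ crosses $x^\circ$ or has the same profiles. By Lemma A2, $G_1(x)-\nu_1$ is then a multiple of $v$. Evaluating at a scale with $v(h)>0$ shows that $t_0$ and $t_1$ are comonotonic. This is case b.

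Otherwise $S$ is path-connected and satisfies (A.1). The ordering in case a follows from Lemma A1a and Assumption 2. Suppose (2.1) fails on a tier $C$, and take $a,b,R,R',O,O'$ from the preceding proof. Choose $h$ with $a_0(h)=b_0(h)$. Let $\gamma:[0,1]\to S$ be an arc from $a$ to $b$, and put
$$f(t)=\gamma(t)_0(h)-a_0(h).$$
A zero of $f$ in $(0,1)$ would give a point that crosses both $a$ and $b$, contrary to (A.2). Replacing $f$ with $-f$ if necessary, we have $f>0$ on $(0,1)$.

The arc cannot stay in $C$, because $O$ and $O'$ are disjoint open sets. Since $C$ is open, there are first and last times $s_1,s_2\in(0,1)$ at which the arc is outside $C$. By connectedness, $\gamma([0,s_1))\subset O$ and $\gamma((s_2,1])\subset O'$. Hence $\gamma(s_1)\in R$ and $\gamma(s_2)\in R'$, and these two points are distinct.

If $f(s_1)<f(s_2)$, then $f(t)=f(s_1)$ for some $t\in(s_2,1)$. This ties $\gamma(s_1)$ to a point of $C$, a contradiction. The case $f(s_2)<f(s_1)$ is symmetric. If $f(s_1)=f(s_2)$, then $\gamma(s_1)$ and $\gamma(s_2)$ cross. So $\gamma(s_2)$ also crosses $\gamma(t)\in C$ for $t$ slightly below $s_1$, again a contradiction. ∎

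### A.3 Remaining Proofs

**Proof of Proposition 1.** The mixture form gives (2.1) directly. Conversely, differences of elements of $\mathcal H_\uparrow$ include all smooth functions of compact support. So (2.1) implies that the signed measure $\nu=P_1(x)-\lambda_CP_0(x)$ does not depend on $x\in C$. Let $\nu^+-\nu^-$ be its Jordan decomposition, and put
$$\mu_x=\lambda_CP_0(x)-\nu^-=P_1(x)-\nu^+ .$$
Since $\nu^+$ and $\nu^-$ are mutually singular, $\mu_x\ge0$. Its mass $\pi_1$ does not depend on $x$, and is positive because $C$ is thick. Take $Q_x=\mu_x/\pi_1$ and $\pi_0=\pi_1/\lambda_C$. Let $M_0$ and $M_1$ be the normalizations of $\nu^-$ and $\nu^+$, chosen arbitrarily if the measure is zero. ∎

**Proof of Corollary 1.** The contour lies in one tier. If that tier were thick, Theorem 1 and Lemma A1c would make $q^h$ affine near $m$. So the tier is thin, and it equals the contour. ∎

**Proof of Theorem 3.** *Part a.* Take two structures. By Assumption 3, both satisfy case a of Theorem 1. Call a point *settled* if the structures agree on both its profiles. Frontier points are settled.

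Let $w$ be settled and $x\in\mathcal X_d$. Then $G_d(x)-G_d(w)$ is the same in both structures. By Assumption 2, the structures therefore agree on whether $x$ crosses $w$ and on whether it has the same profiles as $w$. In the latter case $x$ is settled. So a thin tier containing a settled point is common to both structures and is settled.

Next let $z\in\mathcal F$ lie in a thick tier $C$ of the first structure. Then $z$ crosses some point in both structures, so its tier $\tilde C$ in the second is also thick. The set of frontier points with profile $G_0(z)$ is a nonempty, closed, proper subset of the connected set $\mathcal F$, so it is not open in $\mathcal F$. It is contained in the open set $C\cap\tilde C$, which must therefore contain a frontier point with a different profile.

This point and $z$ force $C$ and $\tilde C$ to have the same coefficients in (2.1). As one profile is observed at every point, all of $C\cap\tilde C$ is settled. A point tied to a member of $C\cap\tilde C$ in either structure is then tied to it in both. Induction along chains gives $C=\tilde C$.

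Thus $\mathcal T$ is common to both structures and settled, and by continuity so is $cl(\mathcal T)$. Points of $cl(\mathcal T)\setminus\mathcal T$ have thin tiers, because thick tiers are open. Hence $\mathcal I$ is common and settled.

*Part b.* Fix $h$. The set $J=g_0^h(\mathcal T)$ is a union of intervals that meet the interval $g_0^h(\mathcal F)$, so it is an interval. Points at the same level are tied, so $\mathcal T=\{g_0^h\in J\}$.

Let $m=\sup J$. If $g_0^h$ attains $m$, then it does so at some $p\in cl(\mathcal T)$. This is clear if $m\in J$. Otherwise take the first point at level $m$ on a path from $\mathcal F$, and note that the points just before it have values in $J$. The same reasoning applies to $\inf J$. Since the tiers added in passing from $\mathcal T$ to $\mathcal I$ are thin, $\mathcal I=\{g_0^h\in cl(J)\}$. Its complement splits into $\mathcal X^+=\{g_0^h>m\}$ and $\mathcal X^-=\{g_0^h<\inf J\}$.

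Suppose $\mathcal X^+$ is nonempty and contained in $\mathcal X_d$. By Lemma A1c the tier of $p$ is thin. So for every $k\in\mathcal H$, writing $c_k=g_{1-d}^k(p)$, we have $g_{1-d}^k(x)>c_k$ exactly when $x\in\mathcal X^+$. For $t\in(0,1)$, replace $P_{1-d}(x)$ on $\mathcal X^+$ with
$$tP_{1-d}(x)+(1-t)P_{1-d}(p).$$
The data are unchanged. On scale $k$, this composes $g_{1-d}^k$ with the continuous, strictly increasing map $y\mapsto\min(y,c_k)+t(y-c_k)^+$. So Assumptions 1 and 2 still hold, while the CATE changes at every point of $\mathcal X^+$. The argument for $\mathcal X^-$ is symmetric. ∎

**Proof of Corollary 2.** Every tier is thick and hence open. Since $\mathcal X$ is connected, there is only one. Now apply Theorem 3a. ∎

**Proof of Proposition 2.** Suppose $G_0$ is not constant on $K$. By connectedness there are $x,x'\in K$ such that $G_0(x)$, $G_0(x')$ and $G_0(z)$ are distinct. Both points are tied with $z$, so both cross $z$, and hence they cross every frontier point $u$ near $z$. Correct matching and Lemma A2 give
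$$G_1(u)-G_1(x)=\mu\{G_0(u)-G_0(x)\},\qquad G_1(u)-G_1(x')=\mu'\{G_0(u)-G_0(x')\}.$$
Correct matching also gives $g_1^h(x)=g_1^h(x')=g_1^h(z)$. If $g_0^h(u)\ne g_0^h(z)$, evaluation at $h$ shows that
$$\mu=\mu'=\frac{g_1^h(u)-g_1^h(z)}{g_0^h(u)-g_0^h(z)} .$$
Subtracting the two equations gives $G_1(x')-G_1(x)=\mu\{G_0(x')-G_0(x)\}$, so $\mu$ does not depend on $u$. If instead $g_0^h(u)=g_0^h(z)$, then $g_1^h(u)=g_1^h(z)$ by correct matching. Thus $g_1^h$ is affine in $g_0^h$ near $z$ on $\mathcal F$. ∎
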